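\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\col}{\operatorname{col}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Problem}{Problem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}

\begin{document}

\title{Diffusive Distributed Observers for Bounded Nonlinear Command Generators:
Global Convergence by Augmentation down to the Lyapunov Exponent Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies, for a nonlinear command generator, the distributed observer on
which the dual objective control of a flywheel energy storage matrix system relies.
The generator is any $C^1$ system evolving in a known compact forward invariant set.
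The observer is diffusive: the followers run copies of the generator, coupled linearly
through their full states with a common gain. We first show that uniform exponential
convergence requires the consensus rate of the network to exceed the largest Lyapunov
exponent of the generator. Next, we add fourteen states to the generator, designed
without knowledge of the network or the gain, so that on jointly connected directed
networks this condition also gives convergence from every initial state. Hence an
augmentation that works for every positive gain and every jointly connected network
exists if and only if the exponent is nonpositive. If the Jacobian is Lipschitz and
sensitivity to initial conditions grows polynomially, a variant satisfies the same
type of global error bound as a linear observer, with a kernel independent of the
network. The results yield power tracking and state-of-energy balancing for
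unconstrained flywheels with monotone nonlinear losses.
\end{abstract}

\section{Introduction}

A flywheel energy storage matrix system (FESMS) has to deliver a requested total power
while its units keep equal states of energy (SOE). \citet{liu20} showed that both
objectives hold along a common SOE trajectory. They appended this trajectory to a
linear command generator and let every flywheel recover it by a distributed observer.
Their design needs no tuning: if the generator has no eigenvalue in the open right half
plane, it converges from all initial states, for all positive gains, on all jointly
connected directed networks.

Since the unknown coefficients are estimated too, that observer consists of diffusively
coupled copies of a nonlinear system. Its analysis succeeds because this system is a
cascade of layers, each affine in its own state. Windage loss destroys this structure,
and so does a nonlinear reference model. This raises the question of what really makes
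the design work. Which generators can be augmented so that diffusively coupled copies
converge globally, however weak and intermittent the coupling is?

For linear generators, convergence on jointly connected networks was established by
\citet{scardovi09} and \citet{su12}. Adaptive observers were developed by
\citet{cai17} and \citet{liuhuang19b}, and exponentially unstable linear systems were
recently treated by \citet{chen26}. For nonlinear systems, the results known to us are
of two kinds. Those of the first kind are sharp but local. They compare a Lyapunov
exponent with the contraction rate of the network \citep{fujisaka83,pecora98,lu07}.
Those of the second kind are global but only sufficient. They require the coupling to
dominate a Lipschitz or dissipativity bound of the vector field
\citep{belykh04,liuhuang19a,qin20}. The gap between the two is real:
Section~\ref{secexp} gives an oscillator whose observer converges locally for every
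gain, but has a spurious periodic solution for all small gains. Embedding the generator
in a linear system would remove the gap, but is possible only for special flows
\citep{kvalheim23}.

In this paper, we show that a finite dimensional augmentation closes the gap for every
$C^1$ generator on a known compact forward invariant set. Let $\lambda_0$ be the largest
Lyapunov exponent on that set, and let $\rho$ be the rate of scalar leader-following
consensus on the network. The contributions are the following.
\begin{itemize}
\item One augmented generator of order $n+14$, where $n$ is the original order, gives
global exponential convergence on every jointly connected network with $\rho>\lambda_0$.
If $\rho\le\lambda_0$, no augmentation in the sense of Definition~\ref{defaug} gives
even local uniform exponential convergence. In particular, $\lambda_0\le0$ is the exact
nonlinear counterpart of the eigenvalue condition of \citet{liu20}.
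\item Six of the added states are harmonic oscillator states. When these agree initially,
the observer satisfies a global variation-of-constants bound, including disturbances,
whose kernel does not depend on the network, its size, or the gain. The oscillators can
be removed under a polynomial growth condition, or at an arbitrarily small cost in the
threshold.
\item As an application, the dual objective problem is solved for nonlinear references
and monotone nonlinear losses whenever $\rho>\lambda_0$.
\end{itemize}

The design borrows three ideas. Representing an estimate as a ratio of two diffused
quantities comes from push-sum averaging \citep{kempe03} and information consensus
\citep{battistelli14}. Giving less credit to stale estimates is the principle of the
age-of-information observer of \citet{mitra22}. The alternating Liouville frequencies in
Lemma~\ref{lemfilter} follow \citet{yoccoz95} and \citet{fayad02}. What is new here is
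to drive the discounting by the variance that averaging itself creates, and to close
this loop by a linear small gain estimate which loses nothing in the exponent.

Section~\ref{secnot} fixes the notation and Section~\ref{secsmpf} states the problem.
Section~\ref{secmain} gives the necessary condition, the design, and the stability
analysis. Examples and conclusions follow in Sections~\ref{secexp} and~\ref{seccon}.

\section{Notation}\label{secnot}

$\|\cdot\|$ is the Euclidean norm or its induced norm, $\|\cdot\|_\infty$ is the maximum
absolute row sum, and $\mathbf 1$ is a vector of ones. $\col(\cdot)$ stacks its arguments.
For vectors $u_1,\dots,u_N$, write $|u|=\col(\|u_1\|,\dots,\|u_N\|)$. Inequalities between
vectors are componentwise. $\mathbb B$ is the closed unit ball of $\R^n$. The letters
$C,c$ denote positive constants that may change from line to line. Differential
inequalities hold almost everywhere.

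For $\lambda\ge0$, let $\mathcal K_\lambda$ be the set of nondecreasing functions
$\Gamma:[0,\infty)\to[0,\infty)$ with
$\limsup_{\tau\to\infty}\tau^{-1}\log\Gamma(\tau)\le\lambda$. It is closed under sums,
positive multiples, the shift $\Gamma\mapsto\Gamma(\cdot+1)$, and the convolution
$(\Gamma_1*\Gamma_2)(\tau)=\int_0^\tau\Gamma_1(\tau-s)\Gamma_2(s)\,ds$.

A network has the leader node $0$, follower nodes $1,\dots,N$, and bounded piecewise
continuous weights $a_{ij}(t)\ge0$, with $a_{ii}=0$. The edge $(j,i)$ is present at time
$t$ if $a_{ij}(t)>0$. Given a gain $\mu>0$ and scalars or vectors $u_0,\dots,u_N$, put
\[
(\Delta u)_i=\mu\sum_{j=0}^N a_{ij}(t)(u_j-u_i),\qquad i=1,\dots,N.
\]
Let $\Psi(t,s)\in\R^{N\times N}$, $t\ge s$, be the transition matrix of the scalar
consensus system $\dot u=\Delta u$ with $u_0=0$. Its entries are nonnegative and its row
sums are at most one. The \emph{consensus rate} is
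\[
\rho=-\lim_{\tau\to\infty}\frac1\tau\log\sup_{s\ge0}\|\Psi(s+\tau,s)\|_\infty ,
\]
where the limit exists by submultiplicativity.

\section{System modeling and problem formulation}\label{secsmpf}

Let the $i$th flywheel have energy capacity $c_i>0$ and SOE $\phi_i$, governed by
\begin{equation}\label{plant}
c_i\dot\phi_i=-b_i^T\ell(\phi_i)-P_{i,out},\qquad i=1,\dots,N.
\end{equation}
Here $P_{i,out}$ is the control input, $b_i\ge0$ is a vector of loss coefficients, and
$\ell$ is a vector of nondecreasing $C^1$ functions. Viscous friction corresponds to the
entry $\phi$, and windage to the entry $\phi|\phi|^{1/2}$. As in \citet{liu20}, no bounds
on SOE or power are imposed. The reference and the common SOE trajectory are generated by
\begin{equation}\label{fesgen}
\dot\eta=f_\eta(\eta),\quad P_{REF}=\pi(\eta),\quad \dot\alpha=0,\quad\dot\beta=0,\quad
\dot\psi=-\alpha^T\ell(\psi)-\beta P_{REF},
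\end{equation}
where $f_\eta,\pi$ are $C^1$, $\beta=1/\sum_i c_i$ and $\alpha=\beta\sum_i b_i$. With
$v=\col(\eta,\alpha,\beta,\psi)$, this is an instance of the general command generator
\begin{equation}\label{gen}
\dot v=f(v),\qquad v\in\R^n.
\end{equation}
Everything below, except Theorem~\ref{thmfes}, concerns an arbitrary system \eqref{gen}.

\begin{Assumption}\label{assgen}
$f$ is $C^1$, and $v$ evolves in a nonempty compact forward invariant set $X$. Both $f$
and $X$ are known to the designer.
\end{Assumption}

Let $\Phi(\tau,v)$ be the derivative of the time-$\tau$ flow of \eqref{gen} at $v$. The
largest (uniform) Lyapunov exponent and its positive part are
\[
\lambda_0=\lim_{\tau\to\infty}\frac1\tau\log\max_{v\in X}\|\Phi(\tau,v)\|,\qquad
\lambda=\max\{\lambda_0,0\}.
\]

\begin{Assumption}\label{assnet}
The network switches among finitely many weighted digraphs with a positive dwell time.
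For some $T>0$, the union of the digraphs over each interval of length $T$ contains a
directed path from node $0$ to every follower.
\end{Assumption}

\begin{Remark}\label{remrho}
This joint connectivity gives $\rho>0$ for every $\mu>0$; see \citet{su12}. Indeed,
$u=\mathbf 1-\Psi(t,s)\mathbf 1\ge0$ solves $\dot u=\Delta u$ with $u_0=1$. No $u_i$ decays
faster than a fixed exponential, and an edge $(j,i)$ present for a dwell time passes a
fixed fraction of $u_j$ to $u_i$. After $N$ windows of a fixed length, all $u_i$ therefore
exceed a positive constant independent of $s$. No positive lower bound on $\rho$ holds
over all such networks.
\end{Remark}

\begin{Definition}\label{defaug}
An \emph{augmentation} of \eqref{gen} is a system $\dot z=F(z,\theta)$,
$\dot\theta=\Omega\theta$ on a Euclidean space, with $F$ locally Lipschitz and $\Omega$
skew-symmetric, together with a nonempty compact set $\Theta$ invariant under
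$e^{\Omega t}$ and a $C^1$ map $\iota$, defined near $X$, whose first $n$ components are
$v$ and which satisfies
\begin{equation}\label{lift}
F(\iota(v),\theta)=D\iota(v)f(v).
\end{equation}
The state $\theta$ may be absent. The leader has $z_0=\iota(v)$ and $\theta_0\in\Theta$.
The \emph{diffusive observer} is
\begin{equation}\label{obs}
\dot z_i=F(z_i,\theta_i)+(\Delta z)_i,\qquad
\dot\theta_i=\Omega\theta_i+(\Delta\theta)_i,\qquad i=1,\dots,N.
\end{equation}
\end{Definition}

The first $n$ components $y_i$ of $z_i$ estimate $v$. The choice $F=f$ gives the
\emph{plain observer} $\dot x_i=f(x_i)+(\Delta x)_i$.

Put $\bar z_i=z_i-z_0$, $\bar\theta_i=\theta_i-\theta_0$ and
$\epsilon=\max_i(\|\bar z_i\|+\|\bar\theta_i\|)$. We say that \eqref{obs} \emph{converges
locally} if there are $\delta,c,C>0$ such that
\begin{equation}\label{conv}
\epsilon(t)\le Ce^{-c(t-t_0)}\epsilon(t_0),\qquad t\ge t_0,
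\end{equation}
whenever $t_0\ge0$, $v(t_0)\in X$, $\theta_0(t_0)\in\Theta$ and $\epsilon(t_0)\le\delta$.
It \emph{converges globally} if this holds for every $\delta$, with the same $c$ and with
$C$ depending on $\delta$.

\begin{Problem}\label{prob}
Determine the networks and gains for which some augmentation makes \eqref{obs} converge
globally, and design a single augmentation that does so for all of them.
\end{Problem}

\section{Main results}\label{secmain}

We begin with a condition that every augmentation needs. We then construct one
augmentation, and prove that under Assumptions~\ref{assgen} and~\ref{assnet} it converges
globally whenever this condition holds.

\subsection{Problem solvability}

The next lemma carries the classical linearization argument over to augmentations.

\begin{Lemma}\label{lemnec}
Under Assumption~\ref{assgen}, if \eqref{obs} converges locally for some augmentation,
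then $\rho>\lambda_0$.
\end{Lemma}

\begin{proof}
Fix $t_0,\tau\ge0$, $v(t_0)\in X$ and a unit vector $u$. Start the plain observer at
$x_i(t_0)=v(t_0)+\varepsilon u$. Its variational equation gives, uniformly on
$[t_0,t_0+\tau]$,
\[
x_i(t)-v(t)=\varepsilon\,(\Psi(t,t_0)\mathbf 1)_i\,\Phi(t-t_0,v(t_0))u+o(\varepsilon).
\]
Start \eqref{obs} at $z_i=\iota(x_i(t_0))$, $\theta_i=\theta_0$. By \eqref{lift}, the curves
$\iota(x_i)$ solve \eqref{obs} up to the residual
$D\iota(x_i)(\Delta x)_i-(\Delta\iota(x))_i$, which is $o(\varepsilon)$ because $\iota$ is
$C^1$. Gronwall's inequality gives $z_i=\iota(x_i)+o(\varepsilon)$, so
$\|\bar z_i\|\ge\|x_i-v\|-o(\varepsilon)$. Divide \eqref{conv} by $\varepsilon$, let
$\varepsilon\to0$, and maximize over $i$ and $u$. Then
\[
\|\Psi(t_0+\tau,t_0)\|_\infty\,\|\Phi(\tau,v(t_0))\|\le Ce^{-c\tau}\max_X\|D\iota\|.
\]
As $t_0$ and $v(t_0)$ can be chosen independently, $\lambda_0-\rho\le-c$.
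\end{proof}

\subsection{Control design}\label{seccd}

Scaling $v$ commutes with $\Delta$, so we may suppose that $X$ lies in the interior of
$\mathbb B$. Multiply $f$ by a smooth cutoff equal to one near $X$, so that $f$ vanishes
near and outside $\partial\mathbb B$. This does not affect the leader or $\lambda_0$. Let
$L\ge1$ be a Lipschitz constant of $f$. At times we use the additional condition
\begin{equation}\tag{P}\label{poly}
Df\text{ is Lipschitz near }X,\qquad
\max_{v\in X}\|\Phi(\tau,v)\|\le C(1+\tau)^pe^{\lambda\tau}\ \text{ for some }p\ge0.
\end{equation}

First, we construct error measures that grow at almost the rate $\lambda$ for errors of
every size. They are not convex, but their failure to be convex is bounded.

\begin{Lemma}\label{lemW}
There are functions $W_k:X\times\mathbb B\to[0,1]$ and numbers $M_k\ge1$, both
nondecreasing in $k=1,2,\dots$, with the following properties.
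\begin{enumerate}
\item[(i)] $W_k(v,v)=0$, $W_1(v,x)\ge\|x-v\|/2$, and $W_k(v,\cdot)$ is $2M_k$-Lipschitz.
\item[(ii)] $x\mapsto W_k(v,x)+M_k\|x\|^2$ is convex.
\item[(iii)] For each solution $v(t)$ in $X$, the function $W(t,x)=W_k(v(t),x)$ is locally
Lipschitz. Where $x\ne v(t)$, it is $C^1$ and
$\partial_tW+\nabla W^Tf(x)\le(\lambda+1/k)W$.
\end{enumerate}
Under \eqref{poly}, $M_k$ can be bounded by a polynomial in $k$.
\end{Lemma}

\begin{proof}
Let $\gamma_k=\lambda+1/k$ and use the standard adapted metrics
\[
P_k(v)=\int_0^\infty e^{-2\gamma_k\tau}\Phi(\tau,v)^T\Phi(\tau,v)\,d\tau .
\]
Each $P_k$ is bounded on $X$, and $P_{k+1}\succeq P_k\succeq cI$. Along $v(t)$,
\[
\dot P_k+Df(v)^TP_k+P_kDf(v)=2\gamma_kP_k-I.
\]
If $x(t)$ also solves \eqref{gen}, then $e=x-v$ satisfies $\dot e=Df(v)e+o(\|e\|)$,
uniformly on $X$. So there is $\delta_k>0$ with
$\frac{d}{dt}e^TP_ke\le2\gamma_ke^TP_ke$ for $\|e\|\le\delta_k$. Put
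$\|e\|_k^2=\kappa_ke^TP_k(v)e$. Choose $\kappa_k$ nondecreasing and so large that
$\|e\|_k\ge\max\{1,\delta_k^{-1}\}\|e\|$. Define
\[
W_k(v,x)=\chi(\|x-v\|_k),\qquad M_k=\kappa_k\sup_X\|P_k\|,
\]
where $\chi(u)=2u-u^2$ for $0\le u\le1$ and $\chi(u)=1$ for $u\ge1$.

Property (i) follows from $\chi(u)\ge\min\{u,1\}$, $0\le\chi'\le2$ and $\|x-v\|\le2$. Since
$\chi(u)+u^2$ is convex and nondecreasing, $W_k+\|x-v\|_k^2$ is convex in $x$, which gives
(ii). Property (iii) follows from $u\chi'(u)\le\chi(u)$ and $\chi'=0$ on $[1,\infty)$.
Under \eqref{poly}, $\|P_k\|\le Ck^{2p+1}$ and the linearization error is $O(\|e\|^2)$. We
can then take $\delta_k=ck^{-2p-1}$ and $\kappa_k=Ck^{4p+2}$.
\end{proof}

Choose $0=\tau_1<\tau_2<\cdots$ tending to infinity with $\tau_k\ge k\log M_k$ for $k\ge2$.
Let $k(\tau)=k$ on $[\tau_k,\tau_{k+1})$, and define
\begin{equation}\label{kernels}
\begin{aligned}
A(\tau)&=\exp\int_0^\tau\Big(\lambda+\frac1{k(s)}\Big)ds, &\qquad
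K(\tau)&=2M_{k(\tau)}A(\tau),\\
q(\tau)&=\frac{e^{\lambda\tau}}{(1+\tau)^2}, &
g(\tau)&=\frac{4LK(\tau)^2}{q(\tau)}.
\end{aligned}
\end{equation}
Then $K\in\mathcal K_\lambda$ and $\log g(\tau)=\lambda\tau+o(\tau)$.

Second, we need a positive linear filter whose response dominates $g$ but whose exponent
is only $\lambda$. A filter with constant coefficients cannot do this if
$e^{-\lambda\tau}g(\tau)$ grows faster than every polynomial. This is the only reason for
the oscillators.

\begin{Lemma}\label{lemfilter}
There are a skew-symmetric $\Omega\in\R^{6\times6}$, an invariant torus $\Theta$, a bounded
Lipschitz diagonal matrix function $B:\R^6\to\R^{6\times6}$, a constant $c_0>0$ and
$\Gamma_0\in\mathcal K_\lambda$ such that, for every solution $\theta_0(t)$ in $\Theta$, the
transition matrix $\Xi$ of $\dot\xi=B(\theta_0(t))\xi$ has nonnegative entries and satisfies
\begin{equation}\label{filter}
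\|\Xi(t,s)\|\le\Gamma_0(t-s),\qquad
c_0\Big(1+\int_s^t\mathbf 1^T\Xi(t,\sigma)\mathbf 1\,d\sigma\Big)\ge g(t-s),\qquad t\ge s.
\end{equation}
\end{Lemma}

\begin{proof}
Let $n_1=2$ and $n_2=4$. For $k\ge2$, choose an integer multiple $n_{k+1}\ge2n_k$ of $n_k$
so large that $T_k=n_{k+1}/(2n_{k-1})$ satisfies
\begin{equation}\label{Tk}
T_k\ge4n_k^3,\qquad \log g(\tau)\le\lambda\tau+\frac{\tau}{8n_k^2}\quad\text{for all }\tau\ge T_k.
\end{equation}
Congruences below are modulo $2$. For $a\in\{0,1\}$, let
$\varpi_a=\sum_{k\equiv a}1/n_k\le1$. For $k\equiv a$, the number
$p_k=\sum_{j\le k,\,j\equiv a}n_k/n_j$ is an integer in $[1,n_k]$, and
\[
\omega_k:=n_k\varpi_a-p_k\in[\,n_k/n_{k+2},\,2n_k/n_{k+2}\,].
\]
Write $\theta=(\vartheta_0,\vartheta_1,\vartheta_2)\in\mathbb C^3=\R^6$. Let
$\Omega=\ii\operatorname{diag}(\varpi_0,\varpi_1,1)$, let $\Theta$ be the product of the unit
circles, and put
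\[
\nu_a(\theta)=\sum_{k\equiv a}n_k^{-2}\,\vartheta_a^{\,n_k}\,(\vartheta_2^*)^{p_k},
\]
where $*$ denotes conjugation. Since $\sum_k1/n_k<\infty$, this function is Lipschitz on the
closed unit polydisc. Extend it by projecting onto the polydisc. The diagonal entries of $B$
are $\lambda+\operatorname{Re}(e^{2\pi\ii j/3}\nu_a)$, with $a=0,1$ and $j=0,1,2$.

On $\Theta$, the $k$th term has modulus $n_k^{-2}$ and frequency $\omega_k$. Its integral
over an interval of length $\tau$ has modulus at most $n_k^{-2}\min\{\tau,2/\omega_k\}$. The
sum of these bounds is nondecreasing in $\tau$, and it is $o(\tau)$ by dominated
convergence. This proves the first inequality in \eqref{filter}.

Now let $\tau=t-s\ge T_2$. Choose $k\ge2$ with $T_k\le\tau\le T_{k+1}$, and $a\equiv k$.
Since $\omega_k\tau\le1$, the $k$th term of $\int_s^t\nu_a$ has modulus at least
$2\sin(\frac12)\tau n_k^{-2}\ge\frac56\tau n_k^{-2}$. The later terms contribute at most
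$\frac13\tau n_k^{-2}$. The earlier terms contribute at most
\[
\sum_{j\le k-2}\frac{2}{n_j^2\omega_j}\le2n_k\sum_j n_j^{-3}\le n_k\le\tfrac14\tau n_k^{-2}.
\]
Hence $|\int_s^t\nu_a|\ge\frac14\tau n_k^{-2}$. Every complex number $u$ satisfies
$\max_j\operatorname{Re}(e^{2\pi\ii j/3}u)\ge|u|/2$. By \eqref{Tk}, some diagonal entry of
$\Xi(t,s)$ is therefore at least $g(\tau)$. As $B$ is bounded, the same entry of
$\Xi(t,\sigma)$ is at least $cg(\tau)$ for $s\le\sigma\le s+1$. This gives the second
inequality for $\tau\ge T_2$. Enlarging $c_0$ covers $\tau\le T_2$.
\end{proof}

We can now define the augmentation. Its state is $z=\col(y,r,w,\xi)$, where $y\in\R^n$,
$r,w\in\R$, and $\xi$ is the filter state. On the convex cone
\[
\mathcal Z_+=\{z:\ r>0,\ \|y\|\le r,\ w\ge\|y\|^2/r,\ \xi\ge0\},
\]
introduce
\begin{equation}\label{aux}
x=\frac yr,\qquad m=w-r\|x\|^2,\qquad \zeta=c_0(m+\mathbf 1^T\xi),\qquad
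h=\frac{4L\zeta}{r+\zeta},
\end{equation}
and let $F(z,\theta)$ be the right-hand side of
\begin{subequations}\label{aug}
\begin{align}
\dot y&=rf(x)-hy,\\
\dot r&=-hr,\\
\dot w&=2y^Tf(x)-hr\|x\|^2,\\
\dot\xi&=B(\theta)\xi+m\mathbf 1.
\end{align}
\end{subequations}
For any $C^1$ function $u$ on $\mathbb B$, the function $ru(y/r)$ has a bounded gradient on
$\mathcal Z_+$. In particular, $m$ and $\zeta$ are Lipschitz. Also $0\le h\le4L$ and
$\|\nabla h\|\le C/r$, so $hru(y/r)$ has a bounded gradient as well. Thus $F$ is Lipschitz
in $z$, uniformly in $\theta$, and extends to the closure $\mathcal Z$ of $\mathcal Z_+$.
Extend it to all $z$ by $F(z,\theta)=F(\Pi z,\theta)$, where $\Pi$ is the Euclidean
projection onto $\mathcal Z$. Finally, let
\[
\iota(v)=\col(v,1,\|v\|^2,0).
\]
At $\iota(v)$ we have $m=\zeta=h=0$, so \eqref{lift} holds. Including $\theta$, the order is
$n+14$. Since $F$ is globally Lipschitz in $z$, all solutions of \eqref{obs} exist for all
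future times.

\begin{Remark}\label{remcoord}
In the coordinates \eqref{aux}, the first three equations of \eqref{aug} read
$\dot x=f(x)$, $\dot r=-hr$, $\dot m=0$. Hence $\mathcal Z_+$ is forward invariant, and so is
$\mathcal Z$ by continuous dependence. One may regard $x$ as an estimate, $r$ as its weight,
and $m$ as a weighted variance. Averaging unequal estimates creates variance. The filter
amplifies it, and when the result exceeds $r$, the weight decays faster than the error can
grow. The follower then relies more on its neighbors.
\end{Remark}

\subsection{Stability analysis}

The central estimate needs no connectivity assumption. It allows disturbances, and we will
later treat the disagreement of the oscillators as one of them.

\begin{theorem}\label{thmbound}
Under Assumption~\ref{assgen}, let $F$ be as in Section~\ref{seccd}. There is
$\Gamma\in\mathcal K_\lambda$ with the following property. For every $N$, every network and
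gain, every leader trajectory $(v,\theta_0)$ in $X\times\Theta$, and all locally bounded
measurable $d_i$, every solution of
\begin{equation}\label{forced}
\dot z_i=F(z_i,\theta_0)+(\Delta z)_i+d_i,\qquad i=1,\dots,N,
\end{equation}
satisfies, for $t\ge t_0$,
\begin{equation}\label{bound}
|\bar z(t)|\le\Gamma(t-t_0)\Psi(t,t_0)|\bar z(t_0)|
+\int_{t_0}^t\Gamma(t-s)\Psi(t,s)|d(s)|\,ds .
\end{equation}
\end{theorem}

\begin{proof}
For a scalar kernel $G$ and an $\R^N$-valued function $u$, write
\[
(G\star u)(t)=\int_{t_0}^tG(t-s)\Psi(t,s)u(s)\,ds.
\]
Denote the right-hand side of \eqref{bound} by $R_\Gamma$. The identity
$\Psi(t,\sigma)\Psi(\sigma,s)=\Psi(t,s)$ gives
\[
G_1\star(G_2\star u)=(G_1*G_2)\star u,\qquad G\star R_\Gamma=R_{G*\Gamma}.
\]
Below, $R$ stands for $R_\Gamma$ with some $\Gamma\in\mathcal K_\lambda$ that depends only on
the design and may change from line to line. Thus $R+R$, $CR$, $G\star R$ and $G\star|d|$ can
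all be replaced by $R$ when $G\in\mathcal K_\lambda$. We integrate differential inequalities
for scalar quantities with $u_0=0$ by means of
\begin{equation}\label{duhamel}
\frac{d}{ds}\big[\Psi(t,s)u(s)\big]=\Psi(t,s)\big(\dot u(s)-\Delta u(s)\big)
\end{equation}
and the nonnegativity of $\Psi$.

In Steps 1 to 5, we suppose that $z_i(t)\in\mathcal Z_+$ for all $i$ and $t$. Put
\[
e_i=x_i-v,\qquad E_i=r_i\|e_i\|,\qquad Q_i=r_i\|e_i\|^2,\qquad
J_i=\mu\sum_{j=0}^Na_{ij}r_j\|x_j-x_i\|^2,
\]
where $r_0=1$ and $x_0=v$. Note that $\|e_i\|\le2$, and that $E_i$, $Q_i$, $m_i$ and
$\|\xi_i\|$ are at most $C\|\bar z_i\|$.

Let $d_i^y,d_i^r$ be the corresponding components of $d_i$. From \eqref{forced},
\[
r_i\dot x_i=r_if(x_i)+\mu\sum_ja_{ij}r_j(x_j-x_i)+d_i^y-x_id_i^r.
\]
Hence, for a function $W(t,x)$ that is $C^1$ near $(t,x_i)$, the quantities
$U_j=r_jW(t,x_j)$ satisfy
\begin{equation}\label{ito}
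\begin{aligned}
\dot U_i={}&(\Delta U)_i+r_i\big(\partial_tW+\nabla W^Tf\big)-h_iU_i
+(W-\nabla W^Tx_i)d_i^r+\nabla W^Td_i^y\\
&-\mu\sum_{j=0}^Na_{ij}r_j\big[W(t,x_j)-W-\nabla W^T(x_j-x_i)\big],
\end{aligned}
\end{equation}
where omitted arguments are $(t,x_i)$. Taking $W=\|x\|^2$ and subtracting from the equation
for $w_i$ gives
\begin{equation}\label{meq}
|\dot m_i-(\Delta m)_i-J_i|\le C\|d_i\|.
\end{equation}
Taking $W=\|x-v\|^2$ gives
\begin{equation}\label{Qeq}
\dot Q_i\le(\Delta Q)_i+(2L-h_i)Q_i-J_i+C\|d_i\|.
\end{equation}

\emph{Step 1: $J$ bounds the weighted error.}
Let $U_i^k=r_iW_k(v,x_i)$. By Lemma~\ref{lemW}(ii), the bracket in \eqref{ito} is at least
$-M_k\|x_j-x_i\|^2$. With parts (i) and (iii) of that lemma, we obtain
\begin{equation}\label{Ueq}
\dot U^k\le\Delta U^k+(\lambda+1/k)U^k+M_k(J+5|d|).
\end{equation}
This also holds at almost every time with $x_i=v$. There the nonnegative function $U_i^k$
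vanishes, so its derivative is zero, while the right-hand side is nonnegative.

Fix $t$ and consider $s\mapsto A(t-s)\Psi(t,s)U^{k(t-s)}(s)$ on $[t_0,t]$. As $s$ increases,
$k(t-s)$ decreases, so the finitely many jumps of this function are nonpositive. Between
jumps, by \eqref{duhamel} and \eqref{Ueq}, its derivative is at most
$\frac12K(t-s)\Psi(t,s)(J+5|d|)$. Since $E\le2U^1$ and $U^k\le2M_kE$, integration gives
\begin{equation}\label{step1}
E\le K\star J+R.
\end{equation}

\emph{Step 2: the filter records $J$.}
By \eqref{meq}, $m$ differs from $1\star J$ by at most $R$. The homogeneous part of the
network equation for $\xi$ has the transition matrix $\Psi(t,s)\otimes\Xi(t,s)$. By variation
of constants and the first inequality in \eqref{filter}, the vector with entries
$\mathbf 1^T\xi_i(t)$ differs by at most $R$ from
\[
\int_{t_0}^t\Big(\int_s^t\mathbf 1^T\Xi(t,\sigma)\mathbf 1\,d\sigma\Big)\Psi(t,s)J(s)\,ds.
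\]
The two inequalities in \eqref{filter} therefore give, for some $G_0\in\mathcal K_\lambda$,
\begin{equation}\label{step2}
g\star J-R\le\zeta\le G_0\star J+R.
\end{equation}

\emph{Step 3: a linear bound on the growth term.}
We claim that
\begin{equation}\label{step3}
(2L-h_i)Q_i\le\tfrac12(q\star J)_i+R_i.
\end{equation}
If $\zeta_i\ge r_i$, then $h_i\ge2L$ and the left-hand side is nonpositive. Otherwise
\eqref{step2} gives $(g\star J)_i\le r_i+R_i$. For every $u\ge0$, \eqref{kernels} gives
\[
uK\le\frac{u^2g}{2}+\frac{K^2}{2g}=\frac{u^2g}{2}+\frac{q}{8L}.
\]
Multiply \eqref{step1} by $u=\|e_i(t)\|\le2$. Then
\[
Q_i\le\frac{\|e_i\|^2}{2}(g\star J)_i+\frac{(q\star J)_i}{8L}+R_i
\le\frac{Q_i}{2}+\frac{(q\star J)_i}{8L}+R_i .
\]
Since $h_i\ge0$, this proves \eqref{step3}.

\emph{Step 4: closing the loop.}
Let $\Lambda(\tau)=e^{\lambda\tau}$. Since $\lambda Q\ge0$, \eqref{Qeq} and \eqref{step3} give
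\[
\dot Q\le\Delta Q+\lambda Q-J+\tfrac12q\star J+R+C|d|.
\]
Integrating,
\[
0\le Q\le-\Lambda\star J+\tfrac12(\Lambda*q)\star J+R.
\]
Now $(\Lambda*q)(\tau)=e^{\lambda\tau}\int_0^\tau(1+s)^{-2}ds\le\Lambda(\tau)$, and
$\Lambda\star J$ is finite. Hence
\begin{equation}\label{step4}
1\star J\le\Lambda\star J\le R.
\end{equation}

\emph{Step 5: the full state.}
Every $G\in\mathcal K_\lambda$ satisfies $G\le G(1)+G(\cdot+1)*1$, by monotonicity. So
\eqref{step4} gives $G\star J\le R$. By \eqref{step1} and \eqref{step2}, $E\le R$ and
$\zeta\le R$, and therefore $m\le R$ and $|\xi|\le R$. The variables $\bar r_i=r_i-1$ satisfy
\[
\dot{\bar r}_i=(\Delta\bar r)_i-h_ir_i+d_i^r,\qquad 0\le h_ir_i\le4L\zeta_i,
\]
so $|\bar r|\le R$. Finally,
\[
\|y_i-v\|\le E_i+|\bar r_i|,\qquad \big|w_i-\|v\|^2\big|\le m_i+2E_i+|\bar r_i|.
\]
This proves \eqref{bound} for solutions in $\mathcal Z_+$.

\emph{Step 6: arbitrary solutions.}
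Let $D_i$ be the distance from $z_i$ to $\mathcal Z$. Outside $\mathcal Z$, the gradient of the
distance is an outward unit normal at $\Pi z_i$. Its inner product with
$F(z_i,\theta_0)=F(\Pi z_i,\theta_0)$ is nonpositive, because $\mathcal Z$ is forward
invariant. The distance is also convex. Hence $\dot D\le\Delta D+|d|$, where times with
$D_i=0$ are handled as in Step 1. For $\varepsilon>0$, let
\[
\dot\delta=\Delta\delta+|d|,\qquad \delta_0=0,\qquad
\delta(t_0)=|\bar z(t_0)|+\varepsilon\mathbf 1.
\]
Then $\delta_i>0$ and $\delta_i\ge D_i$. The cone $\mathcal Z$ has nonempty interior, so we can
fix $z^\circ$ such that the closed unit ball about $z^\circ$ lies in this interior. Then
\[
\hat z_i:=z_i+\delta_iz^\circ=\Pi z_i+\delta_i\Big(z^\circ+\frac{z_i-\Pi z_i}{\delta_i}\Big)
\in\operatorname{int}\mathcal Z\subset\mathcal Z_+.
\]
The $\hat z_i$ solve \eqref{forced} with the same leader and with disturbances
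\[
\hat d_i=d_i+\|d_i\|z^\circ+F(z_i,\theta_0)-F(\hat z_i,\theta_0),\qquad
|\hat d|\le C(|d|+\delta).
\]
Apply Steps 1 to 5 to $\hat z$, use $\|z_i-\hat z_i\|=\delta_i\|z^\circ\|$, and let
$\varepsilon\to0$. In this limit $\delta$ tends to $R_\Gamma$ with $\Gamma\equiv1$, and
\eqref{bound} follows.
\end{proof}

\begin{Remark}
For $f(v)=Sv$, the plain observer satisfies \eqref{bound} with the kernel $\|e^{S\tau}\|$.
Theorem~\ref{thmbound} recovers this separation between generator and network for nonlinear
systems and errors of any size. For example, if
$\|\Psi(t,s)\|_\infty\le C_1e^{-\rho_1(t-s)}$ with $\rho_1>\lambda$, then the gain from $d$ to
$\bar z$ in the supremum norm is at most $C_1\int_0^\infty\Gamma(\tau)e^{-\rho_1\tau}d\tau$,
whatever $N$ is.
\end{Remark}

We can now solve Problem~\ref{prob}.

\begin{theorem}\label{thmmain}
Let Assumption~\ref{assgen} hold. For every network satisfying Assumption~\ref{assnet} and
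every $\mu>0$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\rho>\lambda_0$.
\item[(b)] With the augmentation of order $n+14$ in Section~\ref{seccd}, which depends only on
$f$ and $X$, the observer \eqref{obs} converges globally.
\item[(c)] With some augmentation, the observer \eqref{obs} converges locally.
\end{enumerate}
In (b), every rate $c\in(0,\rho-\lambda)$ is attained. Moreover, an augmentation that converges
globally for all $\mu>0$ and all networks satisfying Assumption~\ref{assnet} exists if and only
if $\lambda_0\le0$.
\end{theorem}

\begin{proof}
Clearly (b) implies (c), and (c) implies (a) by Lemma~\ref{lemnec}. Assume (a). Then
$\rho>\lambda$ by Remark~\ref{remrho}. For $0<c<\rho-\lambda$,
\[
(1+\Gamma(t-s))\|\Psi(t,s)\|_\infty\le Ce^{-c(t-s)}.
\]
Since $e^{\Omega t}$ is orthogonal, $|\bar\theta(t)|\le\Psi(t,t_0)|\bar\theta(t_0)|$. So the
oscillator errors are at most $Ce^{-c(t-t_0)}\epsilon(t_0)$.

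The $z_i$ solve \eqref{forced} with $d_i=F(z_i,\theta_i)-F(z_i,\theta_0)$. Only the term
$B(\theta)\xi$ depends on $\theta$, and the filter state of the leader is zero. As $\Pi$ is
nonexpansive, $\|d_i\|\le C\|\bar\theta_i\|\|\bar z_i\|$. By \eqref{bound}, the function
$u(t)=e^{c(t-t_0)}\max_i\|\bar z_i(t)\|$ satisfies
\[
u(t)\le Cu(t_0)+C\epsilon(t_0)\int_{t_0}^te^{-c(s-t_0)}u(s)\,ds.
\]
Gronwall's inequality gives $u(t)\le Ce^{C\epsilon(t_0)}u(t_0)$, which proves (b).

If $\lambda_0\le0$, then (a) always holds. If $\lambda_0>0$, take $N=1$ and $a_{10}=1$. Then
$\rho=\mu$, and (a) fails for $\mu\le\lambda_0$.
\end{proof}

The filter of Lemma~\ref{lemfilter} serves to reach the exact threshold for every generator.
The following variants are simpler.

\begin{theorem}\label{thmsimple}
Under Assumption~\ref{assgen}, there are globally Lipschitz augmentations without oscillators
for which \eqref{bound} holds on every network, with
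\begin{enumerate}
\item[(i)] order $n+3$ and $\Gamma(\tau)=Ce^{\gamma\tau}$, for any prescribed $\gamma>\lambda$;
\item[(ii)] finite order and $\Gamma(\tau)=C(1+\tau)^{p'}e^{\lambda\tau}$ for some $p'$, if
\eqref{poly} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
The design and the proof of Theorem~\ref{thmbound} use the filter only through the
nonnegativity of $\Xi$, the regularity of $B$, and \eqref{filter}. The class
$\mathcal K_\lambda$ can be replaced by any class of nondecreasing kernels that contains
$1,\Lambda,K,\Gamma_0$ and has the closure properties listed in Section~\ref{secnot}.

For (i), take the scalar $B=\gamma'$ with $\lambda<\gamma'<\gamma$. Then \eqref{filter} holds
with $\Gamma_0(\tau)=e^{\gamma'\tau}$ and a large $c_0$. Use the class $\mathcal K_{\gamma'}$.

For (ii), take $M_k$ polynomially bounded and use $\tau_k=k-1$ in \eqref{kernels}. Then
$A(\tau)\le e(1+\tau)e^{\lambda\tau}$, so $K$ and $g$ are bounded by
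$C(1+\tau)^{l-1}e^{\lambda\tau}$ for some integer $l$. Let $B$ be the Jordan block of size $l$
with eigenvalue $\lambda$. Its exponential is nonnegative and
$\mathbf 1^Te^{B\tau}\mathbf 1\ge e^{\lambda\tau}\tau^{l-1}/(l-1)!$, which gives
\eqref{filter}. Use the class of nondecreasing kernels bounded by a polynomial times
$e^{\lambda\tau}$.
\end{proof}

\begin{Remark}
The necessity of $\rho>\lambda_0$ concerns diffusive observers, in which all nodes run the same
dynamics and the coupling vanishes at agreement. It does not apply to protocols with time stamps
or resets. Nor does it apply if the followers, but not the leader, use a constant discount $h>0$.
In that case the weights along a directed path with unit edges settle at
$r_i=(\mu/(\mu+h))^i$, so the estimate $y_i/r_i$ needs division by an exponentially small number.
In \eqref{aug}, the discount switches itself off and every $r_i$ tends to one.
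\end{Remark}

We return to the FESMS. Express $y_i$ in the original units, let $\psi_i$ be its last entry,
and let $f_\psi$ be the last component of the vector field \eqref{fesgen}. For $\kappa>0$, set
\begin{equation}\label{ctrl}
P_{i,out}=-b_i^T\ell(\phi_i)-c_i\big(f_\psi(y_i)-\kappa(\phi_i-\psi_i)\big).
\end{equation}

\begin{theorem}\label{thmfes}
Let \eqref{fesgen} satisfy Assumption~\ref{assgen} with $\alpha\ge0$ on $X$, and let
Assumption~\ref{assnet} hold. Let $\lambda_\eta$ be the largest Lyapunov exponent of
$\dot\eta=f_\eta(\eta)$ on the projection of $X$. If $\rho>\lambda_\eta$, then under
\eqref{ctrl} and the observer of Theorem~\ref{thmmain}(b), the quantities
\[
\sum_{i=1}^NP_{i,out}-P_{REF},\qquad\phi_i-\phi_j,\qquad\dot\phi_i-\dot\phi_j
\]
tend to zero exponentially, from all initial states of the flywheels and observers. If
$\lambda_\eta\le0$, this holds for all $\mu,\kappa>0$.
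\end{theorem}

\begin{proof}
The variational equation of \eqref{fesgen} is block triangular with bounded coefficients. Its
diagonal blocks are $Df_\eta$, $0$ and $-\alpha^T\ell'(\psi)\le0$. Variation of constants gives
$\lambda_0=\max\{\lambda_\eta,0\}<\rho$. So $y_i-v\to0$ exponentially by
Theorem~\ref{thmmain}. From \eqref{plant} and \eqref{ctrl},
\[
\frac{d}{dt}(\phi_i-\psi)=-\kappa(\phi_i-\psi)+\kappa(\psi_i-\psi)+f_\psi(y_i)-f_\psi(v).
\]
Thus $\phi_i-\psi$ and $\dot\phi_i-\dot\psi$ decay exponentially. By the values of $\alpha$
and $\beta$,
\[
\sum_iP_{i,out}-P_{REF}
=-\sum_i\Big(b_i^T\big(\ell(\phi_i)-\ell(\psi)\big)+c_i(\dot\phi_i-\dot\psi)\Big),
\]
which decays exponentially as well.
\end{proof}

\section{Examples}\label{secexp}

The examples are worked analytically. We identify $\R^2$ with $\mathbb C$.

\emph{An oscillator that needs augmentation.}
Let $\dot v=\ii(1+|v|^2)v$ and let $X$ be the closed unit disc. Then
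$\|\Phi(\tau,v)\|\le1+2\tau$ and $\lambda_0=0$. Take one follower, $a_{10}=1$, and the leader
$v=e^{2\ii t}$. The plain observer converges locally for every $\mu>0$. For $\mu\le1/2$,
however, choose $s\in(0,1)$ with $s(1-s)=\mu^2$. Then
\[
x_1(t)=\frac{\mu}{\mu+\ii(1-s)}\,e^{2\ii t}
\]
has $|x_1|^2=s$ and solves the plain observer equation. It never approaches $v$. As it stays
in $X$, changing $f$ outside $X$ does not help. Theorem~\ref{thmsimple}(ii) gives global
convergence for every gain.

\emph{Limit cycles.}
If $X$ is an exponentially stable periodic orbit of a $C^2$ system, such as the van der Pol
cycle, then $\Phi$ is bounded on $X$ by Floquet theory. So \eqref{poly} holds with
$p=\lambda=0$. The cycle is recovered globally for every gain and every jointly connected
network. Unstable equilibria outside $X$ play no role.

\emph{A generator outside the reach of affine cascades.}
Let $\dot v=(1-|v|^2)v+\ii(1-\operatorname{Re}v)v$ and let $X$ be the unit circle. For
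$v=e^{\ii\vartheta}\ne1$, the variable $u=\cot(\vartheta/2)$ satisfies $\dot u=-1$. So the
tangential derivative of the flow is $(1+u^2)/(1+(u-\tau)^2)\le2(1+\tau^2)$, while radial
variations decay as $e^{-2\tau}$. Hence \eqref{poly} holds with $p=2$ and $\lambda=0$, and our
results apply for every gain.

The set $X\setminus\{1\}$ is a nonconstant orbit that converges as $t\to\pm\infty$. No cascade
\[
\dot z^k=A_k(z^1,\dots,z^{k-1})z^k+B_k(z^1,\dots,z^{k-1}),\qquad k=1,\dots,l,
\]
has such an orbit. Indeed, $z^1$ solves an affine equation with constant coefficients and is
bounded on $\R$. It is therefore almost periodic, and being convergent, it is constant. The same
argument then applies to $z^2$, and so on. Thus this generator cannot be continuously embedded
in a cascade of the type used by the adaptive distributed observer.

\section{Conclusion}\label{seccon}

For a $C^1$ command generator on a known compact forward invariant set, a fixed augmentation
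makes the diffusive observer converge globally on a jointly connected network exactly when the
consensus rate exceeds the largest Lyapunov exponent. Convergence for arbitrary gains therefore
depends only on the absence of positive exponents, and not on linearity or on a cascade
structure. The analysis assumes a leader, transmission of the full augmented state, and a common
gain. The order and the constants of the design have not been optimized, and its transient
performance has not been evaluated numerically.

\end{document}
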